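# A Short Proof of the Tradeoff between Sample Complexity and Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how complex a class of real-valued hypotheses must be if it approximates every member of a given class of targets. Bartlett and Williamson answered this question with a lower bound on the fat-shattering function of the hypothesis class. For approximation in $L_p$, their proof rests on a packing number estimate for real-valued classes. We give a short, self-contained proof that needs only Markov's inequality and the existence of a nonzero solution to an underdetermined homogeneous linear system. It also strengthens the conclusion. Under the same hypotheses, the lower bound $(m-4)/\log^2(4m/\gamma^2)$ becomes $m/2$, where $\gamma$ is the scale and $m$ is a combinatorial dimension of the target class. We illustrate the improvement with Lipschitz spaces.

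## 1 Introduction

Suppose a learning algorithm must choose its estimates from a class $F$, and we want every target in a class $K$ to have a good approximation in $F$. The number of examples needed to learn with $F$ is governed by its fat-shattering function. The main theorem of Bartlett and Williamson [4, Theorem 6] says that if $K$ is rich and the approximation is accurate, then this function is large.

For uniform approximation this is immediate. In $L_p$ there is an obstacle: shattering concerns values at individual points, and each approximant may be wrong at points of its own. The proof in [4] bounds the packing numbers of $F$ with the scale-sensitive lemma of Alon, Ben-David, Cesa-Bianchi and Haussler [3]. It then deduces that $F$ approximates few members of a separated set, and integrates over translates of a finite set of points. Packing numbers also underlie the general $L_p$ lower bound in [1]. The covering bounds in [2] are a recent alternative to those of [3], but they depend in turn on a disambiguation theorem for partial concept classes.

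We show that the theorem needs no packing or covering bound. At a suitable translate of the points, more than half of the approximants lie on the correct side of every threshold, with room to spare. We discard the others. What remains is described by a subset of $\{-1,1\}^m$ with more than $2^{m-1}$ elements, and such a set shatters at least half of the coordinates.

The ingredients are known. Averaging over translates comes from [4]. The fact about subsets of $\{-1,1\}^m$ is a case of the Sauer–Shelah lemma [8, 9], and we prove it by the linear algebra argument of Frankl and Pach [5] (see also [11]). The closest later argument is that of Siegel [10, Theorem 5], who combines shifted grids, the Sauer–Shelah lemma and estimates of binomial sums. His result concerns the approximation of smooth functions by translation invariant classes of bounded VC dimension; an earlier result of this kind, for pseudo-dimension, is in [6]. These dimensions involve no margin, so lower bounds on them do not bound the fat-shattering function from below. Passing to the better half of the sign vectors also appears in Malykhin's lower bound for approximation by linear spaces [7, Statement 2.2]. Our contribution is the observation that, after the discarding step, the binary lemma alone proves the theorem of [4], margins included.

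Section 2 fixes the notation. Section 3 states and proves the theorem, using one lemma whose short proof is in the appendix. Section 4 gives an example, and Section 5 collects some remarks.

## 2 Definitions and Notation

The definitions are those of [4]. Let $X=[0,1]^n$, let $\lambda$ be Lebesgue measure, and write $[m]=\{1,\ldots,m\}$. Logarithms are to base two. The letters $K$ and $F$ denote nonempty classes of measurable functions from $X$ to $[0,1]$.

**Definition 1 (Fat-Shattering Function)** *For $\gamma>0$, the class $F$ **$\gamma$-shatters** $(x_1,\ldots,x_m)\in X^m$ if there are thresholds $r_1,\ldots,r_m\in\mathbb R$ and functions $f_s\in F$, one for each $s\in\{-1,1\}^m$, with*

$$s_i(f_s(x_i)-r_i)\ge\gamma\qquad\text{for all } s \text{ and all } i\in[m].$$

*We write $\mathrm{fat}_F(\gamma)$ for the supremum of the lengths of such sequences.*

**Definition 2 (Approximation Error)** *For $p\in\mathbb N\cup\{\infty\}$, put*

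$$D_p(K,F)=\sup_{t\in K}\inf_{f\in F}\|t-f\|_p,$$

*where $\|g\|_p=(\int_X|g|^p\,d\lambda)^{1/p}$ for finite $p$, and $\|g\|_\infty=\sup_{x\in X}|g(x)|$.*

**Definition 3 (Setwise Fat-Shattering Function)** *For $\Delta,\gamma>0$, let $\mathrm{fat}_{K,\Delta}(\gamma)$ be the largest $m$ with the following property. There are a bounded measurable set $S\subset\mathbb R^n$ with $\lambda(S)=\Delta$, points $b_1,\ldots,b_m\in X$ with $b_i+S\subset X$, thresholds $r_1,\ldots,r_m\in\mathbb R$, and functions $t_s\in K$, one for each $s\in\{-1,1\}^m$, with*

$$s_i(t_s(x)-r_i)\ge\gamma\qquad\text{for all } s,\text{ all } i\in[m],\text{ and all } x\in b_i+S.$$

The sets $b_i+S$ are pairwise disjoint. Indeed, suppose $x$ lies in both $b_i+S$ and $b_j+S$, where $i\ne j$ and $r_i\ge r_j$. Any $s$ with $s_i=1$ and $s_j=-1$ would then give $r_i+\gamma\le t_s(x)\le r_j-\gamma$, which is impossible. In particular $m\le1/\Delta$, so a largest $m$ exists.

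In Definitions 1 and 3, the value is $0$ if no positive $m$ qualifies.

## 3 Results

The next statement is Theorem 6 of [4], strengthened by the middle term in (b).

**Theorem 4** *Let $\gamma>0$.*

**a.** *If $D_\infty(K,F)<\gamma$, then*

$$\mathrm{fat}_F(\gamma)\ge\mathrm{fat}_K(2\gamma).$$

**b.** *Let $p\in\mathbb N$, $\Delta>0$, and $m=\mathrm{fat}_{K,\Delta}(12\gamma)$. If $D_p(K,F)\le2\Delta^{1/p}\gamma$, then*

$$\mathrm{fat}_F(\gamma)\ \ge\ \frac m2\ \ge\ \frac{m-4}{\log^2(4m/\gamma^2)}.$$

When $m=0$, the last expression is read as $0$. For part (a) we repeat the argument of [4].

**Proof (a)** Suppose functions $t_s\in K$ and thresholds $r_i$ witness that a sequence $x$ is $2\gamma$-shattered. Pick $f_s\in F$ with $\|f_s-t_s\|_\infty<\gamma$. Then $s_i(f_s(x_i)-r_i)>\gamma$ for all $s$ and $i$, so $F$ $\gamma$-shatters $x$. □

For part (b) we need one fact about sign vectors.

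**Definition 5** *A set $A\subset\{-1,1\}^m$ **shatters** $I\subset[m]$ if every $u\in\{-1,1\}^I$ is the restriction to $I$ of some $s\in A$.*

**Lemma 6** *Let $m\ge1$. If $A\subset\{-1,1\}^m$ has more than $2^{m-1}$ elements, then $A$ shatters a set $I$ with $|I|\ge m/2$.*

The appendix proves Lemma 6 from first principles.

**Proof (of Theorem 4(b))** We may assume $m\ge1$. Since the functions in $K$ take values in $[0,1]$, this forces $12\gamma\le1/2$. Hence $\log^2(4m/\gamma^2)\ge4$, which gives the second inequality.

For the first, take $S$, $b_i$, $r_i$ and $t_s$ as in Definition 3, at scale $12\gamma$. For each $s$, pick $f_s\in F$ with $\|f_s-t_s\|_p<3\Delta^{1/p}\gamma$. For $\theta\in S$, let

$$A(\theta)=\bigl\{s\in\{-1,1\}^m:\ s_i\bigl(f_s(b_i+\theta)-r_i\bigr)\ge\gamma\ \text{ for all } i\in[m]\bigr\}.$$

If $s\notin A(\theta)$, then $f_s$ and $t_s$ differ by more than $11\gamma$ at one of the points $b_i+\theta$. The sets $b_i+S$ are disjoint, so for every $s$,

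$$
\begin{aligned}
(11\gamma)^p\,\lambda\{\theta\in S: s\notin A(\theta)\}
&\le\int_S\sum_{i=1}^m|f_s(b_i+\theta)-t_s(b_i+\theta)|^p\,d\theta\\
&\le\|f_s-t_s\|_p^p\ <\ (3\gamma)^p\Delta .
\end{aligned}
\tag{1}
$$

Thus, for $\theta$ uniform on $S$, each $s$ is missing from $A(\theta)$ with probability less than $(3/11)^p<1/2$. The expected size of $A(\theta)$ therefore exceeds $2^{m-1}$, and we can fix a $\theta$ with $|A(\theta)|>2^{m-1}$.

By Lemma 6, $A(\theta)$ shatters a set $I$ with $|I|\ge m/2$. By the definition of $A(\theta)$, the functions $f_s$ with $s\in A(\theta)$ then $\gamma$-shatter $(b_i+\theta)_{i\in I}$, with thresholds $(r_i)_{i\in I}$. □

## 4 Example

We now apply Theorem 4 to the target classes studied in [4].

**Definition 7 (Homogeneous Lipschitz Spaces)** *For $k\in\mathbb N$ and $M>0$, the class $\mathrm{Lip}_k(X,M)$ consists of the $C^{k-1}$ functions from $X$ to $[0,1]$ whose partial derivatives of order $k-1$ are all $M$-Lipschitz in the Euclidean norm.*

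The following is the bound of [4, Theorem 10(b)] at small scales, without its denominator $\log^2(1/\gamma)$.

**Theorem 8** *Given $n,p,k\in\mathbb N$ and $M>0$, there are $\gamma_0,c_1,c_2>0$ with the following property. For every $F$ and every $0<\gamma\le\gamma_0$, if $D_p(\mathrm{Lip}_k(X,M),F)\le c_1\gamma^{1+n/(kp)}$, then*

$$\mathrm{fat}_F(\gamma)\ge c_2\gamma^{-n/k}.$$

**Proof** We use the standard construction with bump functions. Fix a smooth $\phi:\mathbb R^n\to[0,1]$ that has compact support in $(0,1)^n$ and equals $1$ on $[1/4,3/4]^n$. Choose $0<a\le1/2$ so that all partial derivatives of $a\phi$ of order $k$ are at most $M/\sqrt n$ in absolute value. Put

$$\gamma_0=a/12,\qquad N=\lfloor(\gamma_0/\gamma)^{1/k}\rfloor\ge1.$$

Let $b_1,\ldots,b_{N^n}$ be the points of the grid $\{0,1/N,\ldots,(N-1)/N\}^n$, and define

$$t_s(x)=\frac12+aN^{-k}\sum_{i=1}^{N^n}s_i\,\phi\bigl(N(x-b_i)\bigr).$$

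The summands have disjoint supports, so $t_s\in\mathrm{Lip}_k(X,M)$ by the choice of $a$. Let $S=[1/(4N),3/(4N)]^n$. On $b_i+S$ we have $s_i(t_s-1/2)=aN^{-k}\ge12\gamma$. Hence $\mathrm{fat}_{\mathrm{Lip}_k(X,M),\Delta}(12\gamma)\ge N^n$, where

$$\Delta=(2N)^{-n}\ge2^{-n}(\gamma/\gamma_0)^{n/k}.$$

With $c_1=2^{1-n/p}\gamma_0^{-n/(kp)}$, the approximation error is at most $2\Delta^{1/p}\gamma$. Theorem 4(b) now gives

$$\mathrm{fat}_F(\gamma)\ge N^n/2\ge2^{-n-1}(\gamma_0/\gamma)^{n/k}.\qquad\square$$

For these particular targets, the packing methods of [1] apply under a weaker condition on the approximation error, at the cost of logarithmic factors.

## 5 Conclusions

The tradeoff of Bartlett and Williamson follows from the estimate (1) and a dimension count, and it holds without logarithmic loss. The constants $2$ and $12$ were kept only to match [4]. For any $\beta>\gamma>0$, the same proof shows that

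$$D_p(K,F)<(\beta-\gamma)(\Delta/2)^{1/p}\quad\Longrightarrow\quad\mathrm{fat}_F(\gamma)\ge\tfrac12\,\mathrm{fat}_{K,\Delta}(\beta).$$

To see this, choose $f_s$ with $\|f_s-t_s\|_p^p<(\beta-\gamma)^p\Delta/2$, and replace $11\gamma$ by $\beta-\gamma$ in (1).

The bound $m/2$ is within a factor of two of the best possible. Divide $X$ into $m$ slabs of equal width, and let $K=F$ consist of the $2^m$ functions with values in $\{0,1\}$ that are constant on each slab. Then $D_p(K,F)=0$, and $\mathrm{fat}_F(\gamma)=\mathrm{fat}_{K,1/m}(12\gamma)=m$ for $\gamma\le1/24$. We do not know the best constant between $1/2$ and $1$.

## Appendix

### Proof of Lemma 6

We follow the method of [5]. For real unknowns $(w_s)_{s\in A}$ and $J\subset[m]$, put

$$c_J=\sum_{s\in A}w_s\prod_{i\in J}s_i.$$

At most $2^{m-1}$ sets $J$ have $|J|<m/2$, since a set and its complement cannot both be that small. There are more than $2^{m-1}$ unknowns, so we can fix $w\ne0$ with $c_J=0$ whenever $|J|<m/2$.

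For any $I\subset[m]$ and $u\in\{-1,1\}^I$, expanding the product gives

$$\sum_{s\in A}w_s\prod_{i\in I}(s_i+u_i)=\sum_{J\subseteq I}c_J\prod_{i\in I\setminus J}u_i. \tag{2}$$

The product on the left is nonzero exactly when $s$ agrees with $u$ on $I$. If we take $I=[m]$ and a $u\in A$ with $w_u\ne0$, the left side has exactly one nonzero term, so the $c_J$ are not all zero.

Now let $I$ be a smallest set with $c_I\ne0$. Then $|I|\ge m/2$, and for every $u\in\{-1,1\}^I$ the right side of (2) equals $c_I\ne0$. Hence some $s\in A$ agrees with $u$ on $I$, so $A$ shatters $I$. □
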